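# Balance Optimization Subset Selection with Separable Responses: The Optimal Order of the Worst-Case Bias

Claude

*Autonomous unpublished manuscript*

Observational studies often compare $N$ treated units with a control group selected from a pool of $M$ untreated units. For responses that are sums of Lipschitz functions of $K$ covariates, Nikolaev et al. (2013) showed that the bias vanishes as covariate bins are refined, provided that the bin counts can be matched exactly at every resolution. With continuous covariates, this proviso eventually fails. This paper determines what a finite pool can achieve. Suppose that $K$ is fixed, units are sampled independently from bounded densities on a cube, the control density is bounded away from zero, and a marginal overlap condition holds with fixed slack. Then the least attainable worst-case conditional bias has expectation of order $N^{-1}(N/M)^{1/K}$, with no logarithmic factor. A randomized polynomial-time algorithm attains this order, and no nonnegative weighting of the controls has a smaller one. The result extends to disjoint covariate clusters and to all concave moduli of continuity.

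*Subject classifications:* causal inference; balance optimization; subset selection; probabilistic analysis of algorithms.

## 1. Problem Description

When treatment is not randomly assigned, treated and untreated units may differ in covariates that affect the response. A common remedy is to keep all $N$ treated units and compare them with $N$ of the $M$ available controls. Matching methods choose these controls by pairing similar individuals. Balance Optimization Subset Selection (BOSS), introduced by Nikolaev et al. (2013), instead optimizes a measure of similarity between the two groups. Related formulations include fine balance (Rosenbaum et al. 2007) and the integer programs of Zubizarreta (2012).

The main guarantee of Nikolaev et al. (2013, Theorem 1) concerns *separable* responses, which are sums of functions of single covariates. The range of each covariate is divided into bins, and a control group is *perfectly optimized* if it has the same count as the treatment group in every bin. For Lipschitz summands, the bias of such groups tends to zero as the bins are refined. The theorem assumes that these groups exist. It does not say how small the bias can be for given $N$ and $M$, or whether a good group can be found efficiently.

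Later work addresses parts of this question. Sauppe et al. (2014) study the complexity and approximability of BOSS, and Sauppe and Jacobson (2017) identify the levels of balance that remove bias under various response models. Kallus (2020) treats matching and weighting as the minimization of worst-case conditional error, and his bias criterion is used here. Wang and Zubizarreta (2019) prove root-$N$ consistency of matching for balance, with replacement, under smoothness and feasibility conditions. For pair matching on $K$ continuous covariates without replacement, Abadie and Imbens (2012) obtain negligible bias when $M$ grows polynomially faster than $N^K$. With $M$ proportional to $N$, Jin (2026) shows that optimal quadratic pair matching has imbalance $o_P(N^{-1/2})$ over smooth functions for $K\le3$, and that this can fail for $K\ge4$. Cytrynbaum (2026) exploits additivity in the different setting of experimental design.

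The closest quantitative results come from discrepancy theory. Several orderings of a set can be balanced at once with logarithmic error (Bohus 1990). Thinning a sample can reduce its discrepancy over axis-parallel boxes to a power of $\log N$ divided by $N$, either against the uniform distribution (Dwivedi et al. 2019, Ezeunala et al. 2026) or against a second thinned sample from the same distribution (Smirnov and Vershynin 2025; see also Lei 2026). These results control stronger measures than a separable response requires, and the resulting bias bounds carry logarithmic factors.

For fixed $K$, and under the sampling and overlap assumptions of §2.2, this paper shows that the optimal expected worst-case bias for separable Lipschitz responses has order
$$\frac1N\left(\frac NM\right)^{1/K}.$$
The two populations may have different, unknown distributions. Every treated unit is kept, and no control is reused. In particular, a pool proportional to $N$ gives bias $O(1/N)$ for every fixed $K$. To the author's knowledge, for $K\ge2$ neither this logarithm-free bound nor the exact dependence on $M$ was previously known.

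Section 2 formulates the model, states the main theorem, and proves its lower bound and consequences. Section 3 presents and analyzes the algorithm that gives the upper bound. Section 4 discusses limitations and open problems. The contribution is theoretical, and no attempt is made to optimize constants.

## 2. BOSS Approach with a Transport Measure

### 2.1. The Value of Marginal Balance

Let $X_i\in[0,1]^K$, $i\in\mathcal T$, be the covariates of the $N$ treated units, and let $Z_u\in[0,1]^K$, $u\in\mathcal C$, be those of the $M\ge N$ controls. Write $X=(X_i)_{i\in\mathcal T}$. Partition the covariates into $J$ *clusters* of sizes $d=d_1\ge\cdots\ge d_J$. The projection of $x$ onto cluster $j$ is denoted by $x^j$. All distances use the maximum norm. The *separable case* is $J=K$.

A *modulus* is a nondecreasing concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is subadditive, and $\omega(\alpha t)\le\max(1,\alpha)\,\omega(t)$ for $\alpha\ge0$. Let $\mathcal H_\omega$ consist of the functions $H(x)=\sum_j h_j(x^j)$ such that
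$$|h_j(x)-h_j(x')|\le\omega(\|x-x'\|)\quad\text{for all }j,x,x'.$$
Write $\mathcal H$ for the class with $\omega(t)=t$.

**Assumption 1 (Responses).** *Given all covariates and treatment indicators, a unit with covariates $x$ has mean treated response $\mu^1(x)$ and mean untreated response $\mu^0(x)$. Responses are integrable, and $\mu^0\in\mathcal H_\omega$.*

No structure is imposed on $\mu^1$. A *control group* is a set $S\subseteq\mathcal C$ of size $N$, chosen without using the responses. Let $\hat\tau$ be the mean observed response in $\mathcal T$ minus that in $S$. Given the covariates and $S$, the mean of $\hat\tau$ is $\tau_N+\mathcal B(S,\mu^0)$, where
$$\tau_N=\frac1N\sum_{i\in\mathcal T}(\mu^1-\mu^0)(X_i),\qquad \mathcal B(S,H)=\frac1N\sum_{i\in\mathcal T}H(X_i)-\frac1N\sum_{u\in S}H(Z_u).$$
Under random sampling, $E\tau_N$ is the average treatment effect for the treated (ATT). For a probability vector $w$ on $\mathcal C$, define $\mathcal B(w,H)$ by replacing the last average with $\sum_u w_uH(Z_u)$.

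Balance is measured by the sum of the marginal Wasserstein distances,
$$W(S)=\frac1N\sum_{j=1}^J\ \min_{\pi_j}\sum_{i\in\mathcal T}\|X_i^j-Z^j_{\pi_j(i)}\|,\tag{1}$$
where each $\pi_j$ ranges over the bijections from $\mathcal T$ to $S$. A control may therefore be paired with different treated units in different clusters. Always $W(S)\le J$.

The Kantorovich–Rubinstein theorem (Villani 2003, Theorem 1.14) will be used. For two measures of equal finite mass on a compact metric space, it states that the least transport cost equals the largest difference between their integrals of a 1-Lipschitz function. The next proposition is standard; compare Kallus (2020) for one cluster.

**Proposition 1.** *For every control group, $\sup_{H\in\mathcal H_\omega}|\mathcal B(S,H)|\le J\omega(W(S)/J)$, with equality when $\omega(t)=t$.*

**Proof.** With the optimal bijections in (1),
$$|\mathcal B(S,H)|\le \frac1N\sum_{j,i}\omega\bigl(\|X_i^j-Z^j_{\pi_j(i)}\|\bigr).$$
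Jensen's inequality gives the bound. The equality follows by applying the Kantorovich–Rubinstein theorem in each cluster. □

In the separable case, a perfectly optimized group for bins of width at most $1/R$ has $W(S)\le K/R$, by pairing within bins. Proposition 1 thus recovers the theorem of Nikolaev et al. (2013). The remaining question is how small $W$ can be made.

### 2.2. Modeling and Optimization

The problem *BOSS with Wasserstein balance* (BOSS-W) is as follows.

*Given:* the covariates of $\mathcal T$ and $\mathcal C$, and the clusters.

*Objective:* find a control group $S$ that minimizes (1).

The minimum of $NW(S)$ is the value of the program
$$\min\sum_{j,i,u}\pi^j_{iu}\|X_i^j-Z_u^j\|\quad\text{subject to}\quad\sum_u\pi^j_{iu}=1,\quad\sum_i\pi^j_{iu}=y_u,\quad\pi^j_{iu}\ge0,\quad y_u\in\{0,1\}.\tag{2}$$
It is analyzed under two assumptions.

**Assumption 2 (Sampling).** *All covariate vectors are independent. The $X_i$ have law $P$ with density $p$, and the $Z_u$ have law $Q$ with density $q$. For some $\Lambda\ge1$, $p\le\Lambda$ and $1/\Lambda\le q\le\Lambda$ on $[0,1]^K$.*

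Let $P_j$ be the marginal of $P$ on cluster $j$. Its density $p_j$ is at most $\Lambda$.

**Assumption 3 (Marginal Overlap).** *For some $\eta\in(0,1)$, there is a probability density $g$ with cluster marginals $p_1,\dots,p_J$ such that $Ng\le(1-\eta)Mq$.*

The covariates of a unit may be dependent, and the densities need not be continuous. With $g=p$, Assumption 3 says that controls outnumber treated units everywhere. Without such a condition, matching without replacement can be inconsistent (Sävje 2022). The freedom to choose $g$ makes Assumption 3 weaker. For example, if $Q$ is uniform and $P$ has uniform cluster marginals, it requires only $N\le(1-\eta)M$. Apart from the slack $\eta$, the assumption is necessary.

**Proposition 2.** *Let Assumption 2 hold with $P$ and $Q$ fixed, and let $N\to\infty$ with $N/M\to\rho>0$. If $\min_SW(S)\to0$ in probability, then some density $g$ with cluster marginals $p_1,\dots,p_J$ satisfies $\rho g\le q$.*

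**Proof.** There is a sequence of realized data sets along which $\min_SW(S)\to0$ and the empirical laws of $\mathcal T$ and $\mathcal C$ converge weakly to $P$ and $Q$. By compactness, the empirical laws of the optimal groups have a weak limit point $G$. Each of these laws is at most $M/N$ times that of $\mathcal C$, so $\rho G\le Q$. Since $W\to0$, the cluster marginals of $G$ are the $P_j$. □

### 2.3. Theoretical Aspects of BOSS-W

Define
$$\psi(t)=\prod_{j=1}^J\min(1,Nt^{d_j}),\qquad 0<t\le N^{-1/d}.$$
This function increases continuously and strictly from $0$ to $1$. Its first factor is $Nt^d$, so
$$\psi(\alpha t)\le\alpha\psi(t)\quad\text{for }0<\alpha\le1.\tag{3}$$
Let $\varepsilon$ be the solution of $\psi(\varepsilon)=N/M$. If all clusters have size $d$, then $\varepsilon=N^{-1/d}(N/M)^{1/K}$. In the separable case, $\varepsilon=N^{-1}(N/M)^{1/K}$.

**Theorem 1.** *Let Assumptions 2 and 3 hold. There is a constant $C$, depending only on $K,\Lambda,\eta$, for which the following statements hold.*

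*(a) A randomized algorithm that uses only the covariates, the clusters, $\Lambda$, and $\eta$ returns a control group $S$ with $EW(S)\le C\varepsilon$. For fixed $K,\Lambda,\eta$, it uses a number of arithmetic operations polynomial in $M$. This group, and any optimal solution of BOSS-W, satisfies*
$$E\sup_{H\in\mathcal H_\omega}|\mathcal B(S,H)|\le C\omega(\varepsilon)\quad\text{for every modulus }\omega.$$
*If Assumption 1 also holds, then $|E\hat\tau-\mathrm{ATT}|\le C\omega(\varepsilon)$.*

*(b) For every modulus $\omega$, with the infimum taken over all probability vectors on $\mathcal C$,*
$$E\inf_w\sup_{H\in\mathcal H_\omega}|\mathcal B(w,H)|\ge\frac{\omega(\varepsilon)}{8\Lambda}.$$

**Proof.** The algorithm and the bound on $EW(S)$ are given by Proposition 3 in §3.4. The rest of (a) follows from Proposition 1 and Jensen's inequality, after enlarging $C$.

For (b), fix $t>0$. For $i\in\mathcal T$, let $\Gamma_i$ be the set of $z\in[0,1]^K$ such that
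$$\|z^1-X_i^1\|\le t\quad\text{and}\quad\min_{i'\in\mathcal T}\|z^j-X_{i'}^j\|\le t\ \text{ for all }j\ge2.$$
Let $V$ be the set of $i$ for which $\Gamma_i$ contains a control. A union bound over the controls gives
$$\Pr(i\in V\mid X)\le\Lambda M(2t)^d\prod_{j\ge2}\min\bigl(1,N(2t)^{d_j}\bigr).\tag{4}$$
Take $t=\varepsilon/(4\Lambda)$. The right side is then $\Lambda M\psi(2t)/N$, which is at most $1/2$ by (3).

With the convention $\min\varnothing=\infty$, set
$$h_1(x)=\omega\Bigl(\min\bigl\{t,\ \min_{i\notin V}\|x-X_i^1\|\bigr\}\Bigr),\qquad h_j(x)=\omega\Bigl(\min_{i\in\mathcal T}\|x-X_i^j\|\Bigr)\quad(j\ge2).$$
By subadditivity, $H=\sum_jh_j$ belongs to $\mathcal H_\omega$. It vanishes at the treated units outside $V$ and is at most $\omega(t)$ at those in $V$.

Every control has $H(Z_u)\ge\omega(t)$. This is immediate if, in some cluster $j\ge2$, it is farther than $t$ from all treated units. Otherwise, the definition of $V$ gives $\|Z_u^1-X_i^1\|>t$ for all $i\notin V$, so $h_1(Z_u^1)=\omega(t)$.

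Hence $|\mathcal B(w,H)|\ge\omega(t)(1-|V|/N)$ for every $w$. The right side has expectation at least $\omega(t)/2\ge\omega(\varepsilon)/(8\Lambda)$. □

Part (b) does not use Assumption 3. Its proof also limits the resolution at which bin counts can be matched exactly. Balancing *cumulative* bin counts is subject to no such limit.

**Corollary 1.** *Consider the separable case under Assumptions 2 and 3.*

*(i) The probability that a perfectly optimized group exists for some bins of width at most $1/R$ is at most $\Lambda\bigl(2/(R\varepsilon)\bigr)^K$.*

*(ii) Divide $[0,1]$ into $R$ equal bins for each covariate. Let $S$ minimize the sum, over covariates and bins, of the absolute differences between the cumulative counts of $S$ and $\mathcal T$. Then $E\sup_{H\in\mathcal H_\omega}|\mathcal B(S,H)|\le C\omega(\varepsilon+1/R)$, where $C$ depends only on $K,\Lambda,\eta$.*

**Proof.** For (i), take $t=1/R$ and fix a treated unit $i$. In a perfectly optimized group, some control shares the bin of $i$ in the first covariate. In each other covariate, that control shares a bin with some treated unit. Thus $i\in V$, and (4) bounds the probability by $\Lambda MN^{K-1}(2/R)^K$, as claimed.

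For (ii), the objective is $NR$ times the value of (1) after all covariates are moved to their bin midpoints. This move changes each $W(S)$ by at most $K/R$. The chosen group therefore has $W(S)\le\min_{S'}W(S')+2K/R$. Apply Theorem 1 and Proposition 1. □

Nikolaev et al. (2013, §4) ask whether BOSS estimators are approximately Gaussian. For the groups in Theorem 1(a), the bias bound gives a quantitative answer.

**Corollary 2.** *Let Assumptions 1–3 hold, and let $S$ be as in Theorem 1(a). Suppose that, given the covariates, the observed responses are independent, with variances uniformly bounded away from zero and uniformly bounded third absolute central moments. Let $v^2$ be the variance of $\hat\tau$ given the covariates and $S$, and let $\Phi$ be the standard normal distribution function. Then*
$$\sup_x\bigl|\Pr(\hat\tau-\tau_N\le xv)-\Phi(x)\bigr|=O\bigl(N^{-1/2}+N^{1/2}\omega(\varepsilon)\bigr).$$
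*In the separable Lipschitz case, this is $O(N^{-1/2})$ for every fixed $K$.*

**Proof.** Condition on the covariates and $S$. By the Berry–Esseen theorem for independent summands, the distribution function of $(\hat\tau-\tau_N-\mathcal B(S,\mu^0))/v$ is within $O(N^{-1/2})$ of $\Phi$. Restoring the bias adds an error of at most $|\mathcal B(S,\mu^0)|/v$, and $1/v=O(N^{1/2})$. Take expectations and use Theorem 1(a). □

## 3. Computational Analysis

The algorithm has two components. A sequential procedure attains the required rate when $M/N$ exceeds a constant. For smaller pools, a rounded linear program first supplies all but a small fraction of the control group, and the sequential procedure supplies the rest.

Assumptions 2 and 3 hold throughout this section. The *cost* of a collection of pairs is the sum of their distances, each taken in its own cluster. Unless stated otherwise, $C$ denotes a constant that depends only on $K,\Lambda,\eta$ and may change between occurrences.

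### 3.1. Sequential Selection

Fix $\lambda\in(0,1]$ and $t\in(0,N^{-1/d}]$. For each cluster $j$, let $A^j\subseteq\mathcal T$ be a random set of units that need a partner in that cluster. Suppose that these sets have a common size $n$, and that
$$\lambda N/3\le n\le\lambda N,\qquad\Pr(F\subseteq A^j\mid X)\le\lambda^{|F|}\quad\text{for all }j\text{ and }F\subseteq\mathcal T.\tag{5}$$
The second requirement is a spread condition in the sense of Frankston et al. (2021). For now, let controls arrive as an infinite sequence of independent draws from $Q$, independent of $X$ and the $A^j$.

The procedure is a greedy assignment rule; see Frieze and Sorkin (2015) for multi-index assignment with independent costs. Its allocation step uses hierarchical subdivision, a standard device in geometric matching (Ajtai et al. 1984). The difficulty is that $q$ is unknown and nonuniform, so unpaired units could accumulate where controls are scarce. Releasing the units in random batches prevents this.

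Put $\beta=4^{-\Lambda^2}/2$. Order each $A^j$ uniformly at random, independently of everything else. *Batch* $r$ consists of the units in positions belonging to $(n2^{-r-1},n2^{-r}]$. The status of a unit is kept separately in each cluster. Perform rounds $r=0,1,\dots$ until all units are paired.

1. **Activate.** In each cluster, the active units are those of batch $r$ and those left unpaired in round $r-1$. Their number $a_r$ is the same in all clusters.

2. **Allocate.** Put
$$\nu_r=\lambda N2^{-r},\qquad\theta_{jr}=\frac{2^{-r/(3J)}\min(1,Nt^{d_j})}{36\Lambda}.$$
Let $s_{jr}$ be the largest power of $1/2$ with $s_{jr}^{d_j}\le\theta_{jr}/\nu_r$. Partition $[0,1]^{d_j}$ into dyadic *cells* of side $s_{jr}$. At stages $l=0,1,\dots$, consider each dyadic cube of side $2^ls_{jr}\le1$. Give its free cells to the active units in it that have no cell, one cell each, until either the cells or the units run out.

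3. **Select.** Read controls one at a time. Accept a control if, in every cluster, it lies in the cell of an unpaired active unit, and pair it with those $J$ units. Otherwise discard it. End the round when $\lfloor\beta a_r\rfloor$ active units remain unpaired in each cluster.

**Lemma 1.** *There is $C_0\ge1$, depending only on $K$ and $\Lambda$, such that the expected cost of the procedure is at most $C_0Nt$ and the number $T$ of controls read satisfies*
$$\Pr\bigl(T>C_0\lambda N/\psi(t)\bigr)\le C_0/(\lambda N).$$

**Proof.** *Round sizes.* Batch $r$ has $\lceil\lfloor n2^{-r}\rfloor/2\rceil$ units. This number is at most $n2^{-r}$, and it is at least $n2^{-r}/4$ when $n2^{-r}\ge1$. Since $\beta\le1/8$, induction gives $a_r\le2n2^{-r}$. Every round that is performed has $a_r\ge1$, and hence
$$\nu_r/12\le a_r\le2\nu_r,\qquad\nu_r\ge1/2.\tag{6}$$
There are at least $36\nu_r$ cells, so every active unit receives one. Also $\theta_{jr}/\nu_r<1$, so $s_{jr}^{d_j}>2^{-d_j}\theta_{jr}/\nu_r$.

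*Survival through one round.* Condition on the history through the allocation step of round $r$. Fix a set $F$ of $f\ge1$ active units in one cluster. When $m$ units remain, the acceptance region is a product of $J$ sets, each a union of $m$ cells of equal volume. If all of $F$ is still unpaired, the density bounds show that the next accepted control is paired with a member of $F$ with probability at least $f/(\Lambda^2m)$.

Put $m_0=\lfloor\beta a_r\rfloor$. If $m_0=0$, no unit survives the round. Otherwise $m_0+1\le2\beta a_r$, and all of $F$ survives with probability at most
$$\exp\Bigl(-\frac f{\Lambda^2}\sum_{m=m_0+1}^{a_r}\frac1m\Bigr)\le\Bigl(\frac{m_0+1}{a_r+1}\Bigr)^{f/\Lambda^2}\le(2\beta)^{f/\Lambda^2}=4^{-f}.\tag{7}$$

*Spread of the active units.* Fix a cluster $j$ and a set $F\subseteq\mathcal T$ of size $f$. Condition on $X$ and on sets $A^1,\dots,A^J$ with $F\subseteq A^j$. Since $n(n-1)\cdots(n-f+1)\ge(n/e)^f$, the members of $F$ fall in prescribed batches $(r_i)_{i\in F}$ with probability at most $\prod_{i\in F} e2^{-r_i}$.

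To be active in round $r$, unit $i$ must have $r_i\le r$ and survive rounds $r_i,\dots,r-1$. Applying (7) in each round bounds the joint conditional probability by $\prod_{i\in F}4^{-(r-r_i)}$. Summing over the batches and using (5) gives
$$\Pr(\text{all of }F\text{ is active in round }r\mid X)\le\Bigl(\lambda\sum_{r'=0}^r e\,2^{-r'}4^{-(r-r')}\Bigr)^f\le(6\lambda2^{-r})^f.\tag{8}$$

*Cost.* Fix $j$ and $r$ with $\nu_r\ge1/2$, and write $s=s_{jr}$, which is nonrandom. Let $B$ be a dyadic cube of side $2^ls$, containing $k=2^{ld_j}$ cells. Let $\mathcal N(B)$ be the number of active units in $B$, taken as zero if round $r$ is not performed. Put $\mu_B=6\nu_rP_j(B)$. Then $\mu_B\le6\Lambda k\theta_{jr}\le k/6$. By (8) and the independence of the $X_i$,
$$E(\mathcal N(B)-k)^+\le E\binom{\mathcal N(B)}{k+1}\le\frac{\mu_B^{k+1}}{(k+1)!}\le\mu_B\Bigl(\frac{e\mu_B}k\Bigr)^k\le\mu_B2^{-k}.$$

Through stage $l$, cells of $B$ are given only to units in $B$, and those units receive no other cells. Exactly $(\mathcal N(B)-k)^+$ of them therefore lack a cell after that stage. Summing over $B$, the expected number of units that receive a cell at stage $l+1$ is at most $6\nu_r2^{-2^l}$. Each such unit is within $2^{l+1}s$ of every point of its cell. The expected cost for this cluster and round is thus at most
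$$2\nu_rs+12\nu_rs\sum_{l\ge0}2^l2^{-2^l}\le18\nu_rs.$$
Because $\nu_r\le N$,
$$\nu_rs\le\nu_r^{1-1/d_j}\theta_{jr}^{1/d_j}\le Nt\,2^{-r/(3Jd_j)}.$$
Summing over $r$ and $j$ proves the cost bound.

*Number of controls read.* While round $r$ is running, $m>\beta a_r\ge\beta\nu_r/12$. Given the past, each control is accepted with probability at least
$$\Lambda^{-1}\prod_j\bigl(ms_{jr}^{d_j}\bigr)\ge c_02^{-r/3}\psi(t),\qquad c_0=\Lambda^{-1}2^{-K}\Bigl(\frac{\beta}{432\Lambda}\Bigr)^J.$$
By (6), $T$ is stochastically dominated by a sum of independent geometric variables, with $\lfloor2\nu_r\rfloor$ of them having success probability $c_02^{-r/3}\psi(t)$ for each $r$. The mean and variance of this sum are at most
$$\frac{2\lambda N}{c_0\psi(t)}\sum_{r\ge0}2^{-2r/3}\qquad\text{and}\qquad\frac{2\lambda N}{c_0^2\psi(t)^2}\sum_{r\ge0}2^{-r/3},$$
respectively. Chebyshev's inequality, with deviation $\lambda N/\psi(t)$, completes the proof. □

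### 3.2. The Linear Relaxation

The following fact about partitions is used twice.

**Lemma 2.** *Starting from $[0,1]^{d_j}$, cut every box in two at each level, perpendicular to a coordinate axis, with the axes taken cyclically by level. Wherever the cuts are placed, the $2^l$ boxes at level $l$ have total diameter at most $2d_j2^{l(1-1/d_j)}$. If $2^l\le N$, this is at most $2dN^{1-1/d}$.*

**Proof.** The sum of the side lengths along an axis is unchanged by a level that cuts that axis, and is doubled by any other level. Each axis is cut at least $\lfloor l/d_j\rfloor$ times. Sum over the axes. □

Let $\mathcal C_1$ consist of the first $M_1=\lceil(1-\eta/4)M\rceil$ controls. Assumption 3 implies $M_1\ge N$. Let $\mathrm{LP}$ be the value of (2) when the pool is restricted to $\mathcal C_1$ and the $y_u$ range over $[0,1]$.

The next proof uses symmetrization with a penalty, as in the offset method of Liang et al. (2015), and the contraction argument of Ledoux and Talagrand (1991). The penalty comes from the slack in Assumption 3.

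**Lemma 3.** $E(\mathrm{LP})\le CN^{1-1/d}$.

**Proof.** *Duality.* By the Kantorovich–Rubinstein and minimax theorems,
$$\mathrm{LP}=\sup_{H\in\mathcal H}\min_y\Bigl\{\sum_iH(X_i)-\sum_{u\in\mathcal C_1}y_uH(Z_u)\Bigr\},$$
where $0\le y_u\le1$ and $\sum_uy_u=N$. Adding a constant to $H$ does not change the expression. Shift $H$ so that the $N$th largest of the values $H(Z_u)$ is zero. Then $|H|\le J$, and $\max_y\sum_uy_uH(Z_u)=\sum_uH^+(Z_u)$. Therefore
$$\mathrm{LP}\le\sup_H\Bigl\{\sum_iH(X_i)-\sum_{u\in\mathcal C_1}H^+(Z_u)\Bigr\}.\tag{9}$$
Here and for the rest of the proof, suprema are over $H\in\mathcal H$ with $|H|\le J$.

Write $H=h_0+\sum_jh_j$, where $h_0$ is constant and $\int h_j\,dP_j=0$. Then $|h_0|\le J$. Define
$$\|H\|_*=|h_0|+\sum_j\int|h_j|\,dP_j.$$
Under the product density $p^\otimes=\prod_jp_j$, the mean of $H$ is $h_0$, and its conditional mean given cluster $j$ is $h_0+h_j$. Hence $\|H\|_*\le(2J+1)\int|H|p^\otimes$.

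*The penalty.* Let $\gamma=\eta/(4\Lambda^{J+1})$ and $g'=(1-\gamma)g+\gamma p^\otimes$. This density has cluster marginals $p_j$. Since $p^\otimes\le\Lambda^{J+1}q$,
$$Ng'\le(1-3\eta/4)Mq\le(1-\eta/2)M_1q.$$
Put $N'=N/(1-\eta/2)$ and $\phi=N'g'/(M_1q)$. Then $0\le\phi\le1$ and $(1+\eta/2)N\le N'\le2N$.

Replacing $H^+$ by $\phi H^+$ can only increase (9). For fixed $H$, the resulting expression has mean
$$N\int Hg'-N'\int H^+g'\le-\frac{\eta N}2\int|H|g'\le-4\zeta N\|H\|_*,\qquad\zeta=\frac{\eta\gamma}{8(2J+1)}.$$

*Symmetrization.* Center the two sums and assign the penalty $2\zeta N\|H\|_*$ to each. Introduce an independent copy of each sample, apply Jensen's inequality, and exchange each observation with its copy according to an independent uniform sign $\sigma$. Splitting the penalty equally between a sample and its copy gives
$$E(\mathrm{LP})\le2E\sup_H\Bigl\{\sum_i\sigma_iH(X_i)-\zeta N\|H\|_*\Bigr\}+2E\sup_H\Bigl\{\sum_u\sigma_u(\phi H)^+(Z_u)-\zeta N\|H\|_*\Bigr\}.$$

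The positive parts can be removed one at a time without decreasing this bound. Indeed, for bounded functionals $f$ and $z$ and a single sign $\sigma$,
$$E_\sigma\sup_H\{f(H)+\sigma z(H)^+\}\le\tfrac12\sup_{H,H'}\bigl\{f(H)+f(H')+|z(H)-z(H')|\bigr\}=E_\sigma\sup_H\{f(H)+\sigma z(H)\}.$$
It therefore suffices to prove
$$E\sup_H\Bigl\{\int H\,d\xi-\zeta N\|H\|_*\Bigr\}\le CN^{1-1/d}\tag{10}$$
for the two signed measures $\xi=\sum_i\sigma_i\delta_{X_i}$ and $\xi=\sum_u\sigma_u\phi(Z_u)\delta_{Z_u}$.

For $B\subseteq[0,1]^{d_j}$, write $\xi(B)$ and $|\xi|(B)$ for the signed and absolute mass of $\{x:x^j\in B\}$. Suppose $n_B=NP_j(B)\ge1$. In both cases $E|\xi|(B)\le2n_B$. Moreover, $\xi(B)$ is a sum of independent symmetric variables bounded by one, with total variance at most $2n_B$. Thus $E\xi(B)^4\le2n_B+12n_B^2\le14n_B^2$, and
$$E(|\xi(B)|-x)^+\le14n_B^2/x^3\qquad(x>0).\tag{11}$$
The term $h_0$ contributes at most $J\bigl(|\xi([0,1]^K)|-\zeta N\bigr)^+$ to the supremum in (10). By (11), this has expectation at most $C$.

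*One cluster.* Fix $j$. Use the partitions of Lemma 2, cutting each box into two parts of equal $P_j$-mass, down to level $L=\lfloor\log_2N\rfloor$. A box at level $l$ has $n_B=n_l=N2^{-l}$. Note that $1\le n_L<2$ and $\sum_{l\le L}n_l^{-1/4}<7$.

Let $h=h_j$, and let $h_B$ be its $P_j$-average on $B$. For a box $B$ with parent $B'$, put $\Delta_B=h_B-h_{B'}$. Then
$$|\Delta_B|\le\operatorname{diam}B',\qquad\sum_{B\text{ at level }l}n_l|\Delta_B|\le2N\int|h|\,dP_j.$$
The average at level zero vanishes, so telescoping gives
$$\int h\,d\xi\le\sum_{l=1}^L\ \sum_{B\text{ at level }l}|\Delta_B|\,|\xi(B)|+\sum_{B\text{ at level }L}|\xi|(B)\operatorname{diam}B.$$
Set $\zeta_l=(\zeta/14)n_l^{-1/4}$, so that $2\sum_l\zeta_l\le\zeta$. Using $|\xi(B)|\le\zeta_ln_l+(|\xi(B)|-\zeta_ln_l)^+$ yields
$$\int h\,d\xi-\zeta N\int|h|\,dP_j\le\sum_{l=1}^L\ \sum_{B\text{ at level }l}(|\xi(B)|-\zeta_ln_l)^+\operatorname{diam}B'+\sum_{B\text{ at level }L}|\xi|(B)\operatorname{diam}B.$$

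The right side does not depend on $h$. By (11), each positive part at level $l$ has expectation at most $Cn_l^{-1/4}$. By Lemma 2, the expectation of the right side is at most
$$CN^{1-1/d}\Bigl(\sum_{l\le L}n_l^{-1/4}+1\Bigr)\le CN^{1-1/d}.$$
Summing over the clusters proves (10). □

### 3.3. Partial Rounding

The relaxation is rounded at a single scale, and a small fraction of the treated units is deliberately left unpaired.

**Lemma 4.** *Let $0<\delta\le1/2$, $\ell=\lceil2(J+2)/\delta\rceil$, and $N\ge\ell$. From $X$ and the covariates of $\mathcal C_1$, a randomized polynomial-time procedure selects $S_1\subseteq\mathcal C_1$ and, in each cluster, pairs the members of $S_1$ with distinct treated units. The cost is at most*
$$\mathrm{LP}+J(J+1)+4Jd\ell N^{1-1/d},$$
*and the sets $A^j$ of unpaired treated units satisfy (5) with $\lambda=3\delta/2$.*

**Proof.** The following rounding fact is due to Beck and Fiala (1981); see Karp et al. (1987) for real matrices. If every column of a matrix $\mathbf A$ has $\ell_1$-norm at most $\kappa$, then any vector $y$ with entries in $[0,1]$ can be rounded in polynomial time to a binary vector $x$ with $\|\mathbf A(x-y)\|_\infty\le\kappa$.

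To see this, call a row large if its $\ell_1$-norm on the currently fractional coordinates exceeds $\kappa$. There are fewer large rows than fractional coordinates. Move those coordinates in a direction that preserves all large rows until one becomes integral, and repeat. A row changes only after it ceases to be large, so it changes by at most $\kappa$.

In each cluster, apply Lemma 2 with cuts that divide the treated units as evenly as possible. This can be done because their coordinates are almost surely distinct. Stop at the level $l$ with $\ell\le N2^{-l}<2\ell$. The treated units are now divided into blocks $b$ with
$$\ell\le|b|\le2\ell,\qquad\sum_b|b|\operatorname{diam}b\le4d\ell N^{1-1/d}.\tag{12}$$

Let $(y,\pi)$ solve the relaxation. For each control with $y_u>0$, put
$$f^j_{ub}=\frac1{y_u}\sum_{i\in b}\pi^j_{iu},\qquad c_u=\frac1{y_u}\sum_{j,i}\pi^j_{iu}\|X_i^j-Z_u^j\|\le J.$$
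The column with entries $(f^j_{ub})_{j,b}$ and $c_u/J$ has $\ell_1$-norm at most $J+1$. Rounding $(1-\delta)y$ therefore gives a set $S_1$ with
$$\Bigl|\sum_{u\in S_1}f^j_{ub}-(1-\delta)|b|\Bigr|\le J+1\quad\text{for all }j,b,\qquad\sum_{u\in S_1}c_u\le\mathrm{LP}+J(J+1).$$

For each $j$, the numbers $f^j_{ub}$ form a fractional assignment of $S_1$ to blocks. Charge $\min_{i\in b}\|X_i^j-Z_u^j\|$ for assigning $u$ to $b$. The total fractional charge over all clusters is at most $\sum_{u\in S_1}c_u$. By integrality of minimum-cost flows, there are integral assignments of no greater charge in which each block load $m_b$ lies between the floor and the ceiling of its fractional load. Then $\bigl|m_b-(1-\delta)|b|\bigr|\le J+2\le\delta|b|/2$, so
$$\delta|b|/2\le|b|-m_b\le3\delta|b|/2.\tag{13}$$

Independently in each block, pair the assigned controls with a uniformly random subset of $m_b$ treated units. Each pair distance exceeds its charge by at most $\operatorname{diam}b$, so (12) gives the cost bound.

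Every $A^j$ has size $N-|S_1|$, which lies in $[\lambda N/3,\lambda N]$ by (13). Given the data, any $f$ specified units of a block are all left unpaired with probability at most $(1-m_b/|b|)^f\le\lambda^f$. Independence across blocks, followed by averaging over the control covariates, proves (5). □

### 3.4. The Complete Algorithm

**Proposition 3.** *There is an algorithm as described in Theorem 1(a) with $EW(S)\le C\varepsilon$.*

**Proof.** Let $C_0$ be the constant in Lemma 1. When the sequential procedure is run on a finite list of controls, say that it *fails* if the list is exhausted before all units are paired. Regard the list as the start of an infinite sequence. Lemma 1 then bounds both the probability of failure and the expected cost incurred on success.

*Case 1: $M\ge2C_0N$.* Choose $t$ with $\psi(t)=2C_0N/M$. Then $t\ge\varepsilon$, and (3) gives $\psi(\varepsilon)\le(\varepsilon/t)\psi(t)$. Hence $t\le2C_0\varepsilon$. Run the sequential procedure on the first $\lceil M/2\rceil$ controls, with $\lambda=1$ and every $A^j=\mathcal T$. Since $C_0N/\psi(t)=M/2$, it fails with probability at most $C_0/N$.

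On failure, discard its output. From the remaining controls, give each treated unit a separate set of $k=\lfloor M/(2N)\rfloor\ge M/(4N)$ controls, and select the nearest control in each set. For $0\le x\le1$, a ball of radius $x$ centered in the cube contains volume at least $x^K$ of the cube. Given everything observed earlier, each selected control is therefore at expected distance at most
$$\int_0^\infty e^{-kx^K/\Lambda}\,dx\le(\Lambda/k)^{1/K}\le(4\Lambda N/M)^{1/K}\le4\Lambda N\varepsilon.$$
The last step uses $N/M=\psi(\varepsilon)\le N^J\varepsilon^K\le(N\varepsilon)^K$. Consequently,
$$EW(S)\le C_0t+\frac{C_0}N\cdot4J\Lambda N\varepsilon\le C\varepsilon.$$

*Case 2: $M<2C_0N$.* Put $t=N^{-1/d}$. Then $\psi(t)=1$ and $t\ge1/N$, and (3) again gives $t\le2C_0\varepsilon$. Take $\delta=\eta/(12C_0)$, with $\ell$ and $\lambda=\eta/(8C_0)$ as in Lemma 4. If $N<\ell$, return any group, for which $W(S)\le J\le J\ell t$.

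Otherwise, apply Lemma 4. Then run the sequential procedure for the resulting sets $A^j$ on $\mathcal C\setminus\mathcal C_1$. These controls are independent of everything used so far. Because $\eta N\ge\eta\ell\ge8$, their number is
$$\lfloor\eta M/4\rfloor\ge\eta N/8=C_0\lambda N/\psi(t).$$
The procedure thus fails with probability at most $C_0/(\lambda N)$, in which case any group is returned. On success, return $S_1$ together with the accepted controls. The pairs then form a bijection with $\mathcal T$ in each cluster. By Lemmas 1, 3, and 4,
$$EW(S)\le CN^{-1/d}+C_0t+\frac{JC_0}{\lambda N}\le Ct\le C\varepsilon.$$

*Running time.* By (6), there are $O(1+\log N)$ rounds. In both cases $\psi(t)\ge N/M$, so each round uses $O(\nu_r/\theta_{jr})=O(M)$ cells in cluster $j$. Case 2 also requires one linear program, the rounding, and $J$ minimum-cost flow problems. The linear program has polynomial size and a constraint matrix with entries in $\{0,\pm1\}$, so it is solvable in strongly polynomial time (Tardos 1986). The densities $p$, $q$, and $g$ appear only in the analysis. □

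### 3.5. Comparison with Matching and Weighting Methods

With one cluster, BOSS-W is optimal pair matching and $\varepsilon=M^{-1/K}$. This is the familiar nearest-neighbor scale (Abadie and Imbens 2006), and no novelty is claimed for that rate. In the separable case,
$$\varepsilon=M^{-1/K}\,N^{-(1-1/K)}.$$
Dropping individual matches therefore improves the bias guarantee based on pair distances by a factor of order $N^{1-1/K}$.

Theorem 1(b) covers matching with replacement and all nonnegative normalized balancing weights. Under Assumptions 2 and 3, restricting attention to an unweighted group of $N$ distinct controls thus costs only a constant factor in expected worst-case bias. The same is true of requiring that the group be found in polynomial time.

## 4. Research Directions

The constants in Theorem 1(a) grow rapidly with $K$ and $\Lambda$. The algorithm establishes that the optimal order can be attained efficiently, but its practical performance has not been tested. Determining the optimal bias when $K$ grows with $N$ would require a different analysis.

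The lower bound concerns worst-case conditional bias, in which the least favorable response may depend on the observed covariates. A particular fixed response may have smaller bias. The bound also does not cover negative weights or regression adjustment, and responses with additional smoothness may permit faster rates.

Finally, the clusters here are disjoint, which makes the acceptance region in §3.1 a product. Overlapping clusters can be merged to obtain an upper bound, provided that Assumption 3 holds for the merged clusters, but that bound need not be sharp. The optimal order for overlapping families, such as all pairs of covariates, is not settled here.
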